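\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\So}{\mathcal{S}_m^{\circ}}
\newcommand{\Sf}{\mathcal{S}_m^{*}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\title{On the exact conditions for testing the independence of the trade/no trade sequence at short and long horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how irregular the zero returns probability of an illiquid stock may be when the independence of its trade/no trade sequence is tested. Let $V$ bound the quadratic variation of this probability over $n$ days. Whether the number $m$ of lags is fixed or diverges at any rate $m=o(n)$, a feasible statistic equivalent to the portmanteau statistic with known probabilities exists if and only if $V=o(\sqrt n)$. We construct such a statistic, with $\chi^2_m$ critical values. For the whole dependence plot the exact condition is $V\log^2(2m)=o(\sqrt n)$, and the minimax rate of approximation is obtained. The earlier result concerned a fixed $m$ and a piecewise Lipschitz probability. We also show that its kernel statistic diverges as soon as there is one break.
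\end{abstract}

\noindent\textit{JEL Classification:} C12; C14; C22; C58.

\section{Introduction}

Changes in the unconditional moments of a time series are easily mistaken for persistence, see Mikosch and St\u{a}ric\u{a} (2004). Ra\"{\i}ssi (2022) studied this problem for the trade/no trade sequence $(a_t)$ of an illiquid stock, where $a_t$ indicates that the price moves on day $t$. He centered $a_t$ by a kernel estimate of $p_t=P(a_t=1)$. His main result (Propositions 2.3 and 2.5 there) states that, under independence, the resulting autocorrelations are equivalent to the \emph{oracle} ones, computed with the true $p_t$. The portmanteau statistic is then asymptotically $\chi^2_m$. In that result the number $m$ of lags is fixed, and $p_t=g(t/n)$ with $g$ piecewise Lipschitz. However, long-run effects are assessed with many lags, and liquidity need not be regular.

We remove both restrictions and find exactly when the conclusion holds. The only regularity condition is $\sum_t(p_t-p_{t-1})^2\le V$. Our main result, Proposition \ref{main}, shows that the oracle portmanteau statistic can be reproduced from the data if and only if $V=o(\sqrt n)$. The threshold is the same for one lag and for any $m=o(n)$. The dependence plot behaves differently: by Proposition \ref{plot}, its $m$ components can be reproduced simultaneously if and only if $V\log^2(2m)=o(\sqrt n)$. The negative statements apply to all functions of the data. New statistics are needed even in the original framework, since Proposition 2.5 of Ra\"{\i}ssi (2022) fails when $g$ has a jump (Proposition \ref{kernel}).

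The closest other results come from difference-based inference. Hall and Van Keilegom (2003) remove a smooth trend by averaging squared differences over a range of lags, and our lag filter is a moving version of their device. Tecuapetla-G\'omez and Munk (2017) estimate finitely many autocovariances at rate $\sqrt n$ when the mean is a step function with separated breaks and quadratic variation $o(\sqrt n)$. Wang, Brown, Cai and Levine (2008) found the related H\"older threshold $1/4$ in variance estimation. Thus, for fixed $m$, the order $\sqrt n$ is the expected one, and our contribution mainly concerns a growing $m$. Liu, Hao, Niu, Xiao and Ding (2025) give a portmanteau test that allows any number of separated mean shifts. Their class of means and ours are not nested. They need a fixed $m$ and iid additive errors, which excludes binary data with a varying probability, and their autocorrelations have larger variances than the oracle ones. Growing lags are treated by Hong (1996) for stationary series. Bai, Dette and Wu (2025) treat them for locally stationary functional series, under a broader null hypothesis than ours but with a three times differentiable mean. We know of no earlier necessary and sufficient condition for oracle equivalence with growing lags.

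To reach the threshold, we write the portmanteau statistic in the frequency domain, as in Hong (1996), and replace the square by a smooth version of the loss of Huber (1964). This is in the spirit of robust noise level estimation in sparse models, see Comminges, Collier, Ndaoud and Tsybakov (2021). The lower bounds use the second moment method, in one case with a sparse prior as in Baraud (2002).

Section \ref{known} describes the oracle tools. Dependence plots are studied in Section \ref{plots} and portmanteau tests in Section \ref{tests}. Section \ref{concl} concludes, and the proofs follow the references.

\section{The framework and the diagnostic tools}

We observe $a_1,\dots,a_n\in\{0,1\}$. Set $\epsilon_t=a_t-p_t$ and $\sigma_t^2=p_t(1-p_t)$. A vector $z\in\mathbb R^n$ is extended by zero to $\mathbb Z$, and we write $c_z(h)=\sum_tz_tz_{t+h}$. The law of an independent sequence with probabilities $p=(p_1,\dots,p_n)$ is denoted by $P_p$. A constant $\delta\in(0,1/4)$ is fixed throughout.

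\begin{assumption}[Time-varying probability]\label{A1}
For some $V=V_n\ge1$, the vector $p$ belongs to
$$\Pn(V)=\Big\{p\in[0,1]^n:\ \sum_{t=2}^n(p_t-p_{t-1})^2\le V,\quad \sum_{t=1}^n\sigma_t^2\ge\delta n\Big\}.$$
\end{assumption}

The vector $p$ may depend on $n$ in any way, so that the limits below are uniform over $\Pn(V)$. The framework of Ra\"{\i}ssi (2022) satisfies Assumption \ref{A1} with $V=O(1)$ and some $\delta$. If $p_t=g_n(t/n)$, where $g_n$ is H\"older with exponent $\beta\le1$ and a bounded constant between $J_n$ breaks, then one can take $V=O(1+J_n+n^{1-2\beta})$. Hence $V=o(\sqrt n)$ covers every $\beta>1/4$, together with $o(\sqrt n)$ breaks at arbitrary dates. We call $m=m_n$ \emph{admissible} if it is fixed, or if $m\to\infty$ and $m/n\to0$.

\subsection{The known zero returns probability case}\label{known}

Let
$$U(h)=c_\epsilon(h),\qquad v_h=\sum_t\sigma_t^2\sigma_{t+h}^2,\qquad \bar v=\Big(\frac1m\sum_{h=1}^mv_h^2\Big)^{1/2}.$$
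The oracle plot and the oracle statistic of Ra\"{\i}ssi (2022) are
$$\overline A_m=\Big(\frac{n}{n-h}\frac{U(h)}{U(0)}\Big)_{1\le h\le m},\qquad
\overline{\mathcal S}_m=\frac{\sum_{h=1}^m\{nU(h)/(n-h)\}^2}{\sum_t\epsilon_t^2\epsilon_{t-1}^2}.$$
The variance $v_h$ of $U(h)$ changes with the lag, which matters when $m$ is large. We therefore use the recentered statistic
$$\So=\So(p)=m+\bar v^{-1}\sum_{h=1}^m\{U(h)^2-v_h\}.$$

\begin{proposition}\label{oracle}
Suppose that $(a_t)$ is independent, that Assumption \ref{A1} holds with $V=o(n)$, and that $m$ is admissible. Then $\sup_x|P(\So\le x)-P(\chi^2_m\le x)|\to0$. If $m$ is fixed, we also have $\So-\overline{\mathcal S}_m=o_p(1)$.
\end{proposition}

The fluctuations of $\So$ are of order $\sqrt m$. A feasible statistic is thus called equivalent to $\So$ when their difference is $o_p(\sqrt m)$.

\subsection{The unknown probability case: dependence plots}\label{plots}

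Let us first examine the feasible statistic $\check{\mathcal S}_m$ of Ra\"{\i}ssi (2022). It is $\overline{\mathcal S}_m$ with $p_t$ replaced by $\sum_iW_{ti}a_i$. Here $W_{tt}=0$, the other weights are proportional to $K((t-i)/(nb))$, and $\sum_iW_{ti}=1$.

\begin{proposition}\label{kernel}
Let $(a_t)$ be independent with $p_t=g(t/n)$, where $g$ is piecewise Lipschitz and has different one-sided limits at some point of $(0,1)$. Let $K$ be a continuous symmetric density with compact support, and let $nb^4+1/(nb^2)\to0$. Then $\check{\mathcal S}_m\to\infty$ in probability for each fixed $m$.
\end{proposition}

The bandwidth condition is the one of that paper. The type I error therefore tends to one, and the reduction to a continuous $g$ in the proof of its Proposition 2.5 is not valid.

We smooth over the lags instead of the dates. For an integer $k\ge1$ and a sequence $(x(h))_{h\ge1}$, define
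$$(Tx)(h)=\frac1{2k+1}\sum_{j=-k}^kx(|h+j|\vee1),\qquad Fx=x-Tx.$$
Then $Fc_a(h)$ serves as a substitute for $U(h)$. The substitute for $\sigma_t^2$ is
$$s_t=(a_t-a_{t-1})(a_t-a_{t+1})\in\{0,1\},$$
which indicates that day $t$ differs from both of its neighbors. The feasible plot is
$$A_m^*=\Big(\frac n{n-h}\,\frac{Fc_a(h)}{1+\sum_ts_t}\Big)_{1\le h\le m}.$$

\begin{proposition}\label{plot}
Let $1\le m\le n/2$ and $1\le V\le\sqrt n$ be arbitrary sequences, and set
$$q=V/\sqrt n,\qquad \Lambda=\log(e+mq^{2/5}),\qquad \rho_n=(q\Lambda^2)^{1/5}.$$
\begin{itemize}
\item[(a)] Suppose that $(a_t)$ is independent and that Assumption \ref{A1} holds. If $k=\lceil\Lambda^{1/5}q^{-2/5}\rceil$, then $\sqrt n\,\|A_m^*-\overline A_m\|_\infty=O_p(\rho_n)$.
\item[(b)] There is an absolute constant $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\widehat A}\ \sup_{p\in\Pn(V)}P_p\big(\sqrt n\,\|\widehat A-\overline A_m\|_\infty\ge c\rho_n\big)\ge\tfrac14,$$
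where the infimum is over all functions of $a_1,\dots,a_n$.
\end{itemize}
Consequently, $\sqrt n\|\widehat A-\overline A_m\|_\infty=o_p(1)$ can be achieved uniformly over $\Pn(V)$ if and only if $V\log^2(2m)=o(\sqrt n)$.
\end{proposition}

\subsection{The unknown probability case: portmanteau tests}\label{tests}

\begin{assumption}[Smoothing parameter]\label{A2}
As $n\to\infty$, $k\to\infty$ and $k^3V/\sqrt n\to0$.
\end{assumption}

If $V=o(\sqrt n)$, one may take $k=\lceil(\sqrt n/V)^{1/4}\rceil$. The choice $k=\lceil\log n\rceil$ requires no knowledge of $V$, and is valid whenever $V=o(\sqrt n/\log^3n)$. We estimate $\bar v$ by
$$\hat v=1+\Big(\frac1m\sum_{h=1}^mc_s(h\vee3)^2\Big)^{1/2}.$$
For fixed $m$, our statistic is
\begin{equation}\label{fixed}
\Sf=\hat v^{-1}\sum_{h=1}^m\{Fc_a(h)\}^2.
\end{equation}

For a growing $m$, a sum of squares accumulates the biases of its terms. If $p_t$ alternates between two values, for instance, each $Fc_a(h)$ can have a bias of order $V$. The resulting shift $mV^2/n$ is negligible only when $V=o(n^{1/2}m^{-1/4})$. However, the Fourier transform of the bias is always small in $L^1$. This suggests a loss with linear growth in the frequency domain.

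Let $\int$ denote the average over $\lambda\in[0,2\pi]$, and let $e_h(\lambda)=\sqrt2\cos(h\lambda)$. Introduce the window and the loss
$$w_h=\min\Big\{1,\frac{(m+1-|h|)_+}{\lceil m/k\rceil}\Big\},\qquad \psi(y)=2k\big(\sqrt{1+y^2/k}-1\big).$$
For $z\in\mathbb R^n$ and $x\in[0,1]^n$, set
$$Y_z=\frac1{\sqrt{nm}}\sum_{h=1}^mw_h\,Fc_z(h)\,e_h,\qquad \Psi(z)=m\int\psi(Y_z),\qquad
\Phi(x)=E\Psi(\sqrt{x_1}\zeta_1,\dots,\sqrt{x_n}\zeta_n),$$
where the $\zeta_t$ are iid standard normal. For $m\to\infty$, our statistic is
\begin{equation}\label{growing}
\Sf=m+\frac n{\hat v}\{\Psi(a)-\Phi(s)\}.
\end{equation}
The centering $\Phi(s)$ is a wild bootstrap mean, namely the conditional mean of $\Psi(s_1\zeta_1,\dots,s_n\zeta_n)$ given the data. We can now state the main result.

\begin{proposition}\label{main}
Let $m$ be admissible.
\begin{itemize}
\item[(a)] Suppose that $(a_t)$ is independent and that Assumptions \ref{A1} and \ref{A2} hold. Then
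$$\Sf-\So=o_p(\sqrt m),\qquad \sup_x|P(\Sf\le x)-P(\chi_m^2\le x)|\to0.$$
\item[(b)] For each fixed $q\in(0,1]$, there is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\widehat{\mathcal S}}\ \sup_{p\in\Pn(q\sqrt n)}P_p\big(|\widehat{\mathcal S}-\So(p)|\ge c\sqrt m\big)\ge\tfrac18,$$
where the infimum is over all functions of $a_1,\dots,a_n$.
\end{itemize}
Consequently, a feasible statistic equivalent to $\So$ uniformly over $\Pn(V)$ exists if and only if $V=o(\sqrt n)$.
\end{proposition}

The test rejects independence when $\Sf$ exceeds the $(1-\alpha)$ quantile of the $\chi^2_m$ law. The equivalence in (a) persists under every sequence of laws contiguous to $P_p$. Against these alternatives the test thus has the asymptotic power of the oracle test. Our last result shows that it also detects fixed alternatives.

\begin{proposition}\label{power}
Let $m$ be admissible, and let Assumptions \ref{A1} and \ref{A2} hold. Suppose that the strong mixing coefficients of $(a_t)$ are bounded by a sequence $\alpha_j\to0$ that does not depend on $n$. If $\liminf_n|n^{-1}\sum_t\operatorname{Cov}(a_t,a_{t+h})|>0$ for some fixed $h$ with $1\le h\le m$, then $\Sf/m\to\infty$ in probability.
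\end{proposition}

\section{Conclusion}\label{concl}

The independence of the trade/no trade sequence can be tested as if the zero returns probability were known exactly when its quadratic variation is $o(\sqrt n)$. For the portmanteau statistic, a longer horizon requires no additional regularity. For the dependence plot, it costs a squared logarithm of the number of lags. These conclusions are asymptotic and concern the null hypothesis of independence. The finite sample behavior of the tools and the data-driven choice of $k$ are not studied here.

\section*{References}
\begin{description}
\item[]{\sc Bai, L., Dette, H., and Wu, W.} (2025) A portmanteau test for multivariate non-stationary functional time series with an increasing number of lags. arXiv:2501.00118.
\item[]{\sc Baraud, Y.} (2002) Non-asymptotic minimax rates of testing in signal detection. \textit{Bernoulli} 8, 577-606.
\item[]{\sc Boucheron, S., Lugosi, G., and Massart, P.} (2013) \textit{Concentration Inequalities}. Oxford University Press.
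\item[]{\sc Comminges, L., Collier, O., Ndaoud, M., and Tsybakov, A.B.} (2021) Adaptive robust estimation in sparse vector model. \textit{Annals of Statistics} 49, 1347-1377.
\item[]{\sc Hall, P., and Van Keilegom, I.} (2003) Using difference-based methods for inference in nonparametric regression with time series errors. \textit{Journal of the Royal Statistical Society B} 65, 443-456.
\item[]{\sc Hoeffding, W.} (1963) Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58, 13-30.
\item[]{\sc Hong, Y.} (1996) Consistent testing for serial correlation of unknown form. \textit{Econometrica} 64, 837-864.
\item[]{\sc Huber, P.J.} (1964) Robust estimation of a location parameter. \textit{Annals of Mathematical Statistics} 35, 73-101.
\item[]{\sc Liu, Z., Hao, N., Niu, Y.S., Xiao, H., and Ding, H.} (2025) Autocorrelation test under frequent mean shifts. arXiv:2510.21047.
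\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378-390.
\item[]{\sc Nourdin, I., Peccati, G., and Reinert, G.} (2010) Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos. \textit{Annals of Probability} 38, 1947-1985.
\item[]{\sc Nualart, D., and Peccati, G.} (2005) Central limit theorems for sequences of multiple stochastic integrals. \textit{Annals of Probability} 33, 177-193.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no trade sequence of illiquid assets. arXiv:2203.08223.
\item[]{\sc Rudelson, M., and Vershynin, R.} (2013) Hanson-Wright inequality and sub-gaussian concentration. \textit{Electronic Communications in Probability} 18, no. 82.
\item[]{\sc Tecuapetla-G\'omez, I., and Munk, A.} (2017) Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \textit{Scandinavian Journal of Statistics} 44, 346-368.
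\item[]{\sc Wang, L., Brown, L.D., Cai, T.T., and Levine, M.} (2008) Effect of mean on variance function estimation in nonparametric regression. \textit{Annals of Statistics} 36, 646-664.
\item[]{\sc Zygmund, A.} (1959) \textit{Trigonometric Series}, Vol. I. Cambridge University Press.
\end{description}

\section*{Proofs}

Throughout, $n$ is large and $c,C$ are positive constants that do not depend on $n$. The Euclidean norm is $\|\cdot\|$, and $\widehat z(\lambda)=\sum_tz_te^{\ii t\lambda}$ for a sequence $z$. Except in the last proof, $(a_t)$ is independent given $p$. The $U(h)$, $h\ge1$, are then centered and uncorrelated, with variances $v_h\le n$. We use the following standard facts.

\begin{itemize}
\item[(F1)] For a function $G$ of the $a_t$, the Efron-Stein inequality gives $\Var G\le\frac14\sum_tE(G|_{a_t=1}-G|_{a_t=0})^2$. If these differences are bounded by constants $b_t$, then $P(|G-EG|>x)\le2\exp(-2x^2/\sum_tb_t^2)$. See Boucheron, Lugosi and Massart (2013), Theorems 3.1 and 6.2.
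\item[(F2)] If the matrix $A$ has a zero diagonal, then $P(|\epsilon'A\epsilon|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,x/\|A\|_{op})\}$. See Rudelson and Vershynin (2013).
\item[(F3)] Consider a homogeneous multilinear form of degree at most four in independent centered variables whose eighth moments are uniformly bounded. Its $L^8$ norm is at most $C$ times the Euclidean norm of its coefficients. This follows from the Burkholder and Minkowski inequalities, by induction on the degree.
\item[(F4)] The partial sum operators of Fourier series are uniformly bounded on $L^4[0,2\pi]$. This is the theorem of M. Riesz, see Zygmund (1959), Chapter VII.
\end{itemize}

Put $d_t=p_t-p_{t-1}$ for $t\in\mathbb Z$, so that $\|d\|^2\le V+2\le3V$. Since $|\sigma_t^2-\sigma_{t-1}^2|\le|d_t|$, we have
\begin{equation}\label{vh}
v_0\ge\delta^2n,\qquad 0\le v_0-v_h=\tfrac12\sum_t(\sigma_{t+h}^2-\sigma_t^2)^2\le2h^2V.
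\end{equation}
Moreover, the Cauchy-Schwarz inequality gives
$$\frac{(m\delta n)^2}{n+m}\le\sum_{u\in\mathbb Z}\Big(\sum_{t=u+1}^{u+m}\sigma_t^2\Big)^2\le mn+2m^2\bar v.$$
We use this when $m\to\infty$, and (\ref{vh}) when $m$ is fixed. It follows that $cn\le\bar v\le n$ for admissible $m$ and $V=o(n)$.

\begin{proof}[Proof of Proposition \ref{oracle}]
Let $m$ be fixed. A linear combination of $U(1),\dots,U(m)$ is a sum of bounded $m$-dependent variables, with a variance of order $n$. The central limit theorem for such arrays gives $(U(h)/\sqrt{v_h})_{h\le m}\to\mathcal N(0,I_m)$ in distribution. By (\ref{vh}), $v_h/\bar v\to1$. By (F1), $\sum_t\epsilon_t^2\epsilon_{t-1}^2=v_1+O_p(\sqrt n)$. Both claims follow.

Let $m\to\infty$. It suffices to show that $(\So-m)/\sqrt{2m}\to\mathcal N(0,1)$, for which we follow the method of Nourdin, Peccati and Reinert (2010). In
$$\sum_{h\le m}U(h)^2=\sum_{h\le m}\sum_{t,u}\epsilon_t\epsilon_{t+h}\epsilon_u\epsilon_{u+h},$$
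consider the terms with a repeated index, that is $t=u$ or $|t-u|=h$. Their sum has mean $\sum_hv_h$, and changes by $O(m)$ when one $a_t$ changes. Its variance is $O(nm^2)=o(m\bar v^2)$, so this part is negligible after centering.

Next, $\operatorname{Cov}(U(h)^2,U(h')^2)$ equals $2v_h^2\one_{h=h'}$ plus a fourth order cumulant. Expand this cumulant over four pairs of dates with gaps $h,h,h',h'$. A term vanishes unless the pairs form a connected graph, so the cumulant is $O(n)$. Hence $\Var\sum_hU(h)^2=2m\bar v^2+O(nm^2)$.

It follows that $(\So-m)/\sqrt{2m}=\Gamma+o_p(1)$, where
$$\Gamma=\sum f(t_1,\dots,t_4)\epsilon_{t_1}\cdots\epsilon_{t_4},\qquad \Var\Gamma\to1.$$
The kernel $f$ is symmetric and $|f|\le C/(n\sqrt m)$. It is supported by the quadruples of distinct dates that split into two pairs with a common gap $h\le m$. Fixing one, two or three dates leaves $O(nm)$, $O(n)$ or $O(1)$ such quadruples, respectively.

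Replace the $\epsilon_t$ by $\sigma_t\zeta_t$ one at a time. At each step, the coefficient of the replaced variable has $L^3$ norm $O(n^{-1/2})$ by (F3). By Taylor's formula, the mean of a test function with three bounded derivatives changes by $O(n^{-1/2})$ in total.

The Gaussian form has the same variance, and its kernel $f^\sigma=f\sigma_{t_1}\cdots\sigma_{t_4}$ obeys the same bounds. View $f^\sigma$ as a matrix $M_j$ whose rows are indexed by $j$ of its four arguments. The squared operator norm is at most the product of the largest absolute row and column sums. Hence
$$\|M_1\|_{op}^2=\|M_3\|_{op}^2\le C/n,\qquad \|M_2\|_{op}^2\le C/m.$$
The contractions therefore satisfy $\|M_j'M_j\|_F\le\|M_j\|_{op}\|f^\sigma\|\to0$ for $j=1,2,3$. By Theorem 1 of Nualart and Peccati (2005), a Gaussian chaos of fixed order whose variance tends to one and whose contractions tend to zero is asymptotically standard normal.
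\end{proof}

\begin{proof}[Proof of Proposition \ref{kernel}]
Put $N=nb$, so that $N/\sqrt n\to\infty$ and $b\to0$. The entries of $W$ are $O(1/N)$, and they vanish outside a band of width $O(N)$. By the uniform continuity of $K$, $\max_t\sum_i|W_{ti}-W_{t-1,i}|\to0$. The vector of residuals is $\beta+\epsilon-z$, with $\beta=p-Wp$ and $z=W\epsilon$.

Within distance $c_1N$ of the jump, each side of it receives the weight $1/2+O(c_1)+o(1)$. For a small $c_1$, $|\beta_t|$ thus exceeds a quarter of the jump size at all these dates, except possibly one. Hence $\|\beta\|^2\ge cN$.

Farther than $CN$ from all breaks we have $\beta_t=O(b)$. At the other $O(N)$ dates, $\beta_t-\beta_{t-1}=o(1)$ uniformly, with a bounded number of exceptions. Therefore $\sum_t(\beta_t-\beta_{t-1})^2=o(N)$, and $c_\beta(1)=\|\beta\|^2(1+o(1))$.

As for the random terms,
$$c_\epsilon(1)=O_p(\sqrt n),\qquad \|z\|^2=O_p(n/N),\qquad \sum_t\beta_t\epsilon_{t\pm1}=O_p(\|\beta\|),\qquad \Big|\sum_t\beta_tz_{t\pm1}\Big|\le\|\beta\|\|z\|.$$
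The quadratic forms $\sum_t\epsilon_tz_{t\pm1}$ have mean and variance $O(n/N)$. All these terms are $o_p(\|\beta\|^2)$. Since the residuals lie in $[-1,1]$, with probability tending to one
$$\check{\mathcal S}_m\ge n^{-1}c_{\beta+\epsilon-z}(1)^2\ge cN^2/n\to\infty.\qedhere$$
\end{proof}

The remaining proofs rest on the next lemma. Let $\kappa(j)=\one_{|j|\le k}/(2k+1)$.

\begin{lemma}\label{filter}
Let Assumption \ref{A1} hold.
\begin{itemize}
\item[(a)] The rows of $T$ have squared norm at most $C/k$, its column sums are at most $2$, and $\|T\|_{op}\le\sqrt2$.
\item[(b)] We have $Fc_a=U-TU+L+B$, where $B=Fc_p$ and $L(h)=\sum_t\epsilon_tl_t(h)$. Here
\begin{equation}\label{lt}
l_t(h)=\Delta_{t+h}+\Delta_{t-h}-\kappa(h)(d_{t+1}-d_t),\qquad \Delta=p-\kappa*p.
\end{equation}
Moreover $\|\Delta\|^2\le3k^2V$, $\sum_tl_t(h)^2\le Ck^2V$ and $|l_t(h)|\le C$.
\item[(c)] $B$ extends to an even sequence on $\mathbb Z$ with $\sup_h|B(h)|\le\int|\widehat B|\le Ck^2V$.
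\item[(d)] We have $\sum_t|Es_t-\sigma_t^2|\le3V$. If $V\le\sqrt n$, then $\sum_ts_t-U(0)=O_p(\sqrt n)$ and $\hat v-\bar v=O_p(\sqrt n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $h,i\ge1$,
\begin{equation}\label{T}
T_{hi}=\kappa(i-h)+\kappa(i+h)+\kappa(h)\one_{i=1}.
\end{equation}
These entries lie in $[0,3/(2k+1)]$. The row sums equal one and the column sums are at most two, which gives the claims.

(b) We have $c_a(h)=U(h)+c_p(h)+\sum_t\epsilon_t(p_{t+h}+p_{t-h})$. For an even sequence $x$ and $h\ge1$,
$$Fx(h)=x(h)-(\kappa*x)(h)-\kappa(h)\{x(1)-x(0)\}.$$
Taking $x(h)=p_{t+h}+p_{t-h}$ gives (\ref{lt}). The bounds follow from $\|p_{\cdot+j}-p\|\le|j|\|d\|$.

(c) Since $c_p(1)=c_p(0)-\|d\|^2/2$, the sequence $c_p(|h|\vee1)$ has the Fourier transform $|\widehat p|^2-\|d\|^2/2$. We may thus take $\widehat B=(1-\widehat\kappa)(|\widehat p|^2-\|d\|^2/2)$. It remains to use
$$0\le1-\widehat\kappa\le\min\{2,\tfrac12k^2|1-e^{\ii\lambda}|^2\},\qquad \int|1-e^{\ii\lambda}|^2|\widehat p|^2=\|d\|^2.$$

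(d) We have $Es_t=\sigma_t^2-d_td_{t+1}$, which gives the first bound. For $h\ge3$, $s_t$ and $s_{t+h}$ are independent, so $|Ec_s(h)-v_h|\le CV$. For $h\le2$, $|v_h-v_3|\le CV$ by (\ref{vh}). By (F1), the variances of $\sum_ts_t$, $U(0)$ and $c_s(h)$ are at most $Cn$. The claims follow, the last one by the triangle inequality in $\mathbb R^m$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plot}(a)]
First take any $k\le n$. The sum of $U$ over $r$ consecutive positive lags is a form $\epsilon'A\epsilon$, with $\|A\|_F^2\le nr$ and $\|A\|_{op}\le r$. There are at most $(m+k)/r$ dyadic intervals of length $r=2^i$ in $[1,m+k]$. By (F2) and a union bound, the largest absolute sum over these intervals has expectation at most
$$C\big(\sqrt{nr\ell_r}+r\ell_r\big)\le C\sqrt{nr\ell_r},\qquad \ell_r=\log\{2(m+k)/r\},$$
where we used $r\ell_r\le4n$. In particular, $\max_{h\le m}|U(h)|=O_p(\sqrt{n\log n})$.

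Now $(2k+1)TU(h)$ is a sum of $U$ over at most three intervals of length at most $2k+1$. Each interval splits into dyadic ones, with at most two of each length. Summing the above bound over $r\le\min(2k+1,m+k)$ controls $TU$. Lemma \ref{filter} and (F1) control $B$ and $L$. We obtain
\begin{equation}\label{max}
E\max_{h\le m}|Fc_a(h)-U(h)|\le C\Big\{\sqrt{\frac{n\log(e+m/k)}k}+k^2V+k\sqrt{V\log(2m)}\Big\}.
\end{equation}

The chosen $k$ satisfies $q^{-2/5}\le\Lambda^{1/5}q^{-2/5}\le k\le2\Lambda^{1/5}q^{-2/5}$. Hence $\log(e+m/k)\le\Lambda$, and the first two terms of (\ref{max}) are $O(\sqrt n\rho_n)$. The third is smaller than the second, since $k^2V\ge n^{2/5}\ge\log(2m)$. Finally, $U(0)\ge\delta n/2$ with probability tending to one. By Lemma \ref{filter}(d), the change of denominator adds $O_p(\sqrt{\log n/n})$ to $\sqrt n\|A_m^*-\overline A_m\|_\infty$. This is negligible, as $\rho_n\ge n^{-1/10}$.
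\end{proof}

In the two lower bounds we put priors $\Pi_0,\Pi_1$ on $\theta=p-1/2\in\mathbb R^n$. The resulting laws of the data are denoted by $P_0,P_1$. If $\chi^2(P_1,P_0)\le1$, their total variation distance is at most $1/2$. The two error probabilities of any test between them then sum to at least $1/2$. When $\Pi_0$ is the point mass at zero,
\begin{equation}\label{chi}
1+\chi^2(P_1,P_0)=E\prod_t(1+4\theta_t\theta_t')\le E\exp(4\langle\theta,\theta'\rangle),
\end{equation}
where $\theta,\theta'$ are independent draws from $\Pi_1$. We shall also use the observable sums $X(h)=\sum_{t=1}^{n-h}(a_t-\frac12)(a_{t+h}-\frac12)$. They satisfy
\begin{equation}\label{X}
X(h)=U(h)+c_\theta(h)+L_\theta(h),\qquad L_\theta(h)=\sum_t\epsilon_t(\theta_{t+h}+\theta_{t-h}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{plot}(b)]
Take $k$ as in (a), and put
$$D=3k,\quad N=\lfloor n/D\rfloor,\quad M=\lfloor m/D\rfloor,\quad \eta^2=c_0\sqrt{\Lambda/N},\quad \En=N\eta^2,$$
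where $c_0$ is a small absolute constant. Note that $N\ge n^{3/4}$ and $M\le N/2$. Let $\varphi_j=\sqrt{2/D}\sin(\pi j/D)$. For signs $\xi_1,\dots,\xi_N$, set
$$\theta_{(i-1)D+j}=\eta\xi_i\varphi_j,\qquad 1\le i\le N,\quad 1\le j\le D,$$
and $\theta_t=0$ for $t>ND$. Then $\|\theta\|^2=\En$ and $\|\theta\|_\infty\to0$. In addition,
$$\sum_t(\theta_t-\theta_{t-1})^2\le\pi^2\En/D^2\le Cc_0\sqrt{n\Lambda}\,k^{-5/2}\le Cc_0V.$$
Thus $p\in\Pn(V)$ for small $c_0$. We also have $\Lambda\le\log\{e+6(M+1)\Lambda^{1/5}\}$, whence $\Lambda\le C\log(M+2)$. We may therefore choose $c_0$ such that
\begin{equation}\label{c0}
\exp(32c_0^2\Lambda)\le\sqrt{M+2}.
\end{equation}
We now construct priors with $\chi^2(P_1,P_0)\le1$, and a set $\mathcal H\subset\{1,\dots,m\}$, such that with probability tending to one
\begin{equation}\label{sep}
\max_{h\in\mathcal H}|c_\theta(h)|\le\En/10\ \mbox{ under }\Pi_0,\qquad \max_{h\in\mathcal H}|c_\theta(h)|\ge\En/5\ \mbox{ under }\Pi_1.
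\end{equation}

\emph{Case $M=0$.} Let $\Pi_0$ be the point mass at zero, let $\Pi_1$ have independent fair signs, and let $\mathcal H=\{1\}$. Under $\Pi_1$, $c_\theta(1)=\En\cos(\pi/D)\ge\En/2$. By (\ref{chi}) and (\ref{c0}),
$$1+\chi^2\le\cosh(4\eta^2)^N\le\exp(8c_0^2\Lambda)\le2.$$

\emph{Case $M\ge1$.} Let $\Pi_0$ have independent fair signs, and let $\mathcal H=\{D,2D,\dots,MD\}$. For $j\le M$, match block $i$ with block $i+j$ whenever $\lceil i/j\rceil$ is odd and $i+j\le N$. This gives at least $j\lfloor N/(2j)\rfloor\ge N/4$ disjoint pairs. Under the prior $\Pi^{(j)}$, matched blocks share their sign, and the signs are otherwise independent and fair. Set $\Pi_1=M^{-1}\sum_j\Pi^{(j)}$.

The variable $c_\theta(jD)=\eta^2\sum_i\xi_i\xi_{i+j}$ has mean zero under $\Pi_0$, and mean at least $\En/4$ under $\Pi^{(j)}$. By (F1), its deviations are $O_p(\eta^2\sqrt{N\log n})=o_p(\En)$, simultaneously in $j$. This proves (\ref{sep}).

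Let $f_\pm$ be the laws of the data in one block given its sign. Let $y_i$ be the value of $(f_+-f_-)/(f_++f_-)$ on block $i$. Under $P_0$, the $y_i$ are iid and centered, with variance
$$\tau=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2=2-2\prod_{j=1}^D(1-4\eta^2\varphi_j^2)^{1/2}\le8\eta^2.$$
The likelihood ratio of the data under $\Pi^{(j)}$ with respect to $P_0$ is $\mathcal L_j=\prod(1+y_iy_{i+j})$, the product being over the matched pairs. Hence
$$E_0\mathcal L_j^2\le(1+\tau^2)^{N/2}\le\exp(32c_0^2\Lambda).$$
For $j\ne j'$, the two matchings have no common pair. Their union consists of disjoint paths and of disjoint cycles of length at least four. In the expansion of $\mathcal L_j\mathcal L_{j'}$, only unions of complete cycles have a non-zero mean, and a cycle of length $r$ contributes $\tau^r$. Therefore
$$E_0\mathcal L_j\mathcal L_{j'}\le(1+\tau^4)^{N/4}\le\exp(C\Lambda^2/N)=1+o(1).$$
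With (\ref{c0}), we get $\chi^2\le(\sqrt{M+2}-1)/M+o(1)\le\sqrt3-1+o(1)$.

\emph{Reduction to a test.} Under both priors, (F1) gives $\max_{0\le h\le m}|L_\theta(h)|=O_p(\sqrt{\En\log n})=o_p(\En)$. Since $X(0)=n/4$, (\ref{X}) yields $U(0)=n/4+O_p(\En)$. Recall that $\max_{1\le h\le m}|U(h)|=o_p(n)$. Uniformly in $1\le h\le m$, we then have
$$X(h)-\tfrac14(n-h)\overline A_m(h)=c_\theta(h)+o_p(\En).$$
Given $\widehat A$, decide for $P_1$ if $\max_{h\in\mathcal H}|X(h)-(n-h)\widehat A(h)/4|>3\En/20$. By (\ref{sep}), outside an event of vanishing probability this decision is correct whenever $\|\widehat A-\overline A_m\|_\infty<\En/(10n)$. The last inequality must therefore fail with probability at least $1/4-o(1)$ under one of the priors. As $\En/\sqrt n\ge cc_0\rho_n$, part (b) follows.

For the last assertion of the proposition, note that $1\le\Lambda\le\log(e+m)\le\Lambda+\frac25\log(1/q)$. Thus $\rho_n\to0$ if and only if $q\log^2(2m)\to0$.
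\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(a)]
By Proposition \ref{oracle}, only the equivalence has to be proved. For fixed $m$, it follows from (\ref{vh}), (\ref{max}) and Lemma \ref{filter}(d). Let $m\to\infty$. Since $\hat v/\bar v\to1$ in probability and $\So-m=O_p(\sqrt m)$, it suffices to show that
\begin{equation}\label{goal}
\Psi(a)-\Phi(s)=n^{-1}\sum_{h=1}^m\{U(h)^2-v_h\}+o_p(\sqrt m).
\end{equation}
The derivatives of $\psi$ of orders two to four are bounded uniformly in $k$, and
\begin{equation}\label{psi}
|\psi'(y)|\le2\min(|y|,\sqrt k),\qquad |\psi'(y)-2y|\le2y^2/\sqrt k.
\end{equation}
Let $m_0=\lceil m/k\rceil$. The sequence $m_0w$ is the convolution of the indicators of two intervals, of lengths $m_0$ and $2m+2-m_0$. The Cauchy-Schwarz inequality gives
\begin{equation}\label{w}
\int|\widehat w|\le\sqrt{3k}.
\end{equation}

\emph{Step 1: the bias.} By Lemma \ref{filter}(b), $Y_a=Y^0+\mu$, where
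$$Y^0=Y_\epsilon+\sum_t\epsilon_t\nu_t,\qquad \nu_t=\frac1{\sqrt{nm}}\sum_{h=1}^mw_hl_t(h)e_h,\qquad
\mu=\frac{\widehat w*\widehat B-B(0)}{\sqrt{2nm}}.$$
The convolution in $\mu$ is taken with respect to $d\lambda/(2\pi)$. By (\ref{psi}), (\ref{w}) and Lemma \ref{filter}(c),
$$\Big|\Psi(a)-m\int\psi(Y^0)\Big|\le2m\sqrt k\int|\mu|\le C\sqrt m\,\frac{k^3V}{\sqrt n}=o(\sqrt m).$$

\emph{Step 2: the fluctuations.} We show that $\Var G=o(m)$, where
$$G=m\int\psi(Y^0)-n^{-1}\sum_{h=1}^mU(h)^2.$$
Regard $G$ as a smooth function of $\epsilon\in[-1,1]^n$, with partial derivatives $\partial_t$. Both $Y^0$ and $U(h)$ are affine in each $\epsilon_t$. Moreover $\int(\partial_tY^0)^2\le C/n$ and $|\partial_tU(h)|\le2$. Hence $|\partial_t^2G|\le Cm/n$, and (F1) gives
\begin{equation}\label{ES}
\Var G\le\sum_tE(\partial_tG)^2+Cm^2/n.
\end{equation}
For a sequence $x=(x_h)_{h\ge1}$, write $\tilde x=\sum_hx_he_h$. Define
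$$z_h=\frac{U(h)\one_{h\le m}}{\sqrt{nm}},\qquad y_h=w_h\int\psi'(Y^0)e_h,\qquad x=y-T'y-2z,$$
where $T'$ is the transpose of $T$. Differentiating, we find
\begin{equation}\label{grad}
\partial_tG=\sqrt{\frac mn}\Big\{\sum_hx_h(\epsilon_{t+h}+\epsilon_{t-h})+\sum_hy_hl_t(h)\Big\}.
\end{equation}
For a random function $f$ of $\lambda$, let $\|f\|_r=(E\int|f|^r)^{1/r}$. We claim that
\begin{equation}\label{x}
\|\tilde x\|_2\le Ck^{-1/2},\qquad \|\tilde x\|_4\le C.
\end{equation}

To see this, note that $w_h\ne1$ for at most $m/k$ lags $h\le m$. By Lemma \ref{filter}, $E\{TU(h)\}^2\le Cn/k$ and $EL(h)^2\le Ck^2V\le Cn/k$. Therefore $\|Y^0-\tilde z\|_2^2\le C/k$. Also $\|\tilde z\|_4\le C$ by (F3). Using (\ref{psi}), we deduce that
$$\|\psi'(Y^0)-2\tilde z\|_2\le Ck^{-1/2},\qquad \|\psi'(Y^0)-\psi'(\tilde z)\|_4^4\le Ck\|Y^0-\tilde z\|_2^2\le C.$$
In particular $\|\psi'(Y^0)\|_4\le C$. The function $\tilde y$ is an average of partial Fourier sums of the even function $\psi'(Y^0)$, with the constant term removed. Hence $\|\tilde y\|_4\le C$ by (F4). Since $0\le w_h\le1$ and $E\sum_h(1-w_h)^2z_h^2\le1/k$, we also get $\|\tilde y-2\tilde z\|_2\le Ck^{-1/2}$.

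It remains to treat $T'y$. The $z_h$ are centered and uncorrelated, so Lemma \ref{filter}(a) gives $E\|T'z\|^2\le C/k$. Writing $T'y=2T'z+T'(y-2z)$, we obtain $E\|T'y\|^2\le C/k$. Finally, (\ref{T}) implies
$$\widetilde{T'y}=\widehat\kappa\,\tilde y+(e_1-\sqrt2)\sum_{h\ge1}\kappa(h)y_h.$$
As $|\widehat\kappa|\le1$, this yields $\|\widetilde{T'y}\|_4\le C\|\tilde y\|_4$. The claim (\ref{x}) is proved.

For the first sum in (\ref{grad}), Parseval's identity, H\"older's inequality and (F3) give
$$E\sum_t\Big\{\sum_hx_h(\epsilon_{t+h}+\epsilon_{t-h})\Big\}^2\le2E\int\tilde x^2|\widehat\epsilon|^2\le2\|\tilde x\|_2\|\tilde x\|_4\|\widehat\epsilon\|_8^2\le Cnk^{-1/2}.$$
For the second sum, (\ref{psi}) and (\ref{w}) give $\sup_\lambda|\tilde y|\le Ck$. By (\ref{lt}) and Parseval's identity,
$$\sum_t\Big\{\sum_hy_hl_t(h)\Big\}^2\le C\sup_\lambda|\tilde y|^2\,(\|\Delta\|^2+\|d\|^2)\le Ck^4V.$$
Returning to (\ref{ES}), we conclude that $\Var G\le Cm(k^{-1/2}+k^4V/n+m/n)=o(m)$.

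\emph{Step 3: the mean.} We show that $E\,m\int\psi(Y^0)=\Phi(\sigma^2)+o(\sqrt m)$, where $\sigma^2=(\sigma_t^2)_{t\le n}$. For each $\lambda$, $Y_z$ is a quadratic form in $z\in\mathbb R^n$ with zero diagonal. For $u\ne t$, its coefficient is $\partial_t\partial_uY_z=(nm)^{-1/2}\sum_hw_he_hF_{h,|t-u|}$. Lemma \ref{filter}(a) gives
\begin{equation}\label{coef}
|\partial_t\partial_uY_z|\le\frac C{\sqrt{nm}},\qquad \sum_u(\partial_t\partial_uY_z)^2\le\frac Cn.
\end{equation}
Lemma \ref{filter}(b) gives $|\nu_t|\le C$ and $\sum_t\int\nu_t^2\le Ck^2V/n\le Cn^{-1/2}$.

Replace the $\epsilon_t$ in $Y^0$ by $\sigma_t\zeta_t$, one at a time. The first two moments agree, and $\psi'''$ is bounded. By Taylor's formula, (F3) and (\ref{coef}), the mean of $m\int\psi(Y^0)$ changes by at most
$$Cm\sum_t\Big(n^{-3/2}+\int|\nu_t|^3\Big)\le Cm/\sqrt n.$$
After the replacement, the quadratic part $Y_{\sigma\zeta}$ is even in $\zeta$, and the linear part $\sum_t\sigma_t\zeta_t\nu_t$ is odd. Expand $\psi$ around the quadratic part. The first order term has mean zero by symmetry, and the remainder contributes at most $Cm\sum_t\int\nu_t^2\le Cm/\sqrt n$. The leading term is $\Phi(\sigma^2)$. Since $m/\sqrt n=o(\sqrt m)$, the step is complete.

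\emph{Step 4: the bootstrap centering.} We show that $\Phi(s)=\Phi(\sigma^2)+o_p(\sqrt m)$. Gaussian integration by parts gives $\partial_t\Phi=\frac12E\partial_t^2\Psi$ and $\partial_u\partial_t\Phi=\frac14E\partial_u^2\partial_t^2\Psi$. These identities extend to the boundary of $[0,1]^n$ by continuity. Since $Y=Y_z$ is multilinear, $\partial_t^2\psi(Y)=\psi''(Y)(\partial_tY)^2$ and
$$\partial_u^2\partial_t^2\psi(Y)=\psi''''(Y)(\partial_tY)^2(\partial_uY)^2+4\psi'''(Y)\,\partial_tY\,\partial_uY\,\partial_t\partial_uY+2\psi''(Y)(\partial_t\partial_uY)^2.$$
By (\ref{coef}) and $m\le n$, we obtain on $[0,1]^n$
\begin{equation}\label{Phi}
|\partial_t\Phi|\le Cm/n,\qquad |\partial_u\partial_t\Phi|\le C/n.
\end{equation}
One $a_t$ affects at most three coordinates of $s$, so $\Var\Phi(s)\le Cm^2/n=o(m)$ by (F1). By Lemma \ref{filter}(d), $|\Phi(Es)-\Phi(\sigma^2)|\le CmV/n=o(\sqrt m)$. Lastly,
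$$E\Phi(s)-\Phi(Es)=\int_0^1\sum_tE\big[(s_t-Es_t)\,\partial_t\Phi\{Es+r(s-Es)\}\big]dr.$$
In the argument of $\partial_t\Phi$, replace $s_u$ by $Es_u$ for $|u-t|\le2$. By (\ref{Phi}), this changes $\partial_t\Phi$ by $O(1/n)$. The new argument is independent of $s_t$, so the corresponding expectation vanishes. Hence $E\Phi(s)-\Phi(Es)=O(1)=o(\sqrt m)$.

Steps 1 to 3 give $\Psi(a)=\Phi(\sigma^2)+n^{-1}\sum_{h\le m}\{U(h)^2-v_h\}+o_p(\sqrt m)$. With Step 4, this proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}(b)]
Let $\Pi_0$ be the point mass at zero. Let $\So(\frac12)$ be the oracle statistic computed as if all the $p_t$ were $1/2$, which is a function of the data. It suffices to find a prior $\Pi_1$, with $p\in\Pn(q\sqrt n)$ and $\chi^2(P_1,P_0)\le1$, under which
\begin{equation}\label{gap}
\liminf_nP\big(|\So(\tfrac12)-\So(p)|\ge2c\sqrt m\big)\ge\tfrac34.
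\end{equation}
Indeed, let $r_n$ be the supremum in (b) for a given $\widehat{\mathcal S}$, and decide for $P_1$ when $|\widehat{\mathcal S}-\So(\frac12)|\ge c\sqrt m$. The two error probabilities are at most $r_n$ and $r_n+1/4+o(1)$. Their sum is at least $1/2$, so $r_n\ge1/8-o(1)$.

Below, $X$, $U$, $L_\theta$ and $R=c_\theta$ are vectors indexed by $h=1,\dots,m$. Our priors have $\|\theta\|^2=\En\asymp\sqrt n$. Hence $v_h=(n-h)/16+O(\En)$ and $\|L_\theta\|^2=O_p(m\En)$, where $m\En=o(n\sqrt m)$. By Proposition \ref{oracle}, $\So(p)-m=O_p(\sqrt m)$. It follows that
\begin{equation}\label{diff}
\So(\tfrac12)-\So(p)=\frac{16+o(1)}n\big(\|X\|^2-\|U\|^2\big)+o_p(\sqrt m).
\end{equation}

\emph{Fixed $m$.} Decreasing $q$ shrinks the class, so we may assume that $3q^{-2/5}>m$. Take $\Pi_1$ from the case $M=0$ in the proof of Proposition \ref{plot}(b). Then $\En/2\le\|R\|\le\sqrt m\,\En$, and (\ref{X}) gives
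$$\|X\|^2-\|U\|^2=2\langle U,R\rangle+\|R\|^2+o_p(n).$$
Given $\theta$, the variable $4\langle U,R\rangle/(\sqrt n\|R\|)$ is asymptotically standard normal, uniformly in $\theta$. So (\ref{diff}) is asymptotically normal given $\theta$, with a variance bounded away from zero. This gives (\ref{gap}) for small $c$.

\emph{Diverging $m$.} Form $N=\lfloor n/(2m)\rfloor$ blocks of length $2m$, and note that $N\to\infty$. Put $J=\lfloor\sqrt m\rfloor$ and $\eta^2=c_0/\sqrt N$. Draw a uniform subset $\mathcal J$ of $\{1,\dots,\lfloor m/3\rfloor\}$ with $J$ elements, and independent fair signs $\xi_{ij}$. For $t$ in block $i$, set
$$\theta_t=\frac\eta{\sqrt m}\sum_{j\in\mathcal J}\xi_{ij}\cos(2\pi jt/m),$$
and set $\theta_t=0$ after the last block. The vectors $m^{-1/2}\cos(2\pi j\cdot/m)$ are orthonormal on each block. Hence $\En=NJ\eta^2\sim c_0\sqrt{n/2}$. Also $\|\theta\|_\infty\le\eta\to0$, and the quadratic variation of $p$ is at most $4\En$. So $p\in\Pn(q\sqrt n)$ for small $c_0$.

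The moment generating function of a hypergeometric law is at most that of the corresponding binomial law (Hoeffding (1963), Theorem 4). Thus (\ref{chi}) gives, for small $c_0$,
$$1+\chi^2\le E\cosh(4\eta^2)^{N|\mathcal J\cap\mathcal J'|}\le Ee^{8c_0^2|\mathcal J\cap\mathcal J'|}\le\exp\{4(e^{8c_0^2}-1)\}\le2.$$

We next bound $\|R\|$ from below. With $\omega(h)=\sum_{j\in\mathcal J}\cos(2\pi jh/m)$, we have
$$\sum_{j\in\mathcal J}\sum_{u\in\mathbb Z}\Big|\sum_{t=u+1}^{u+m}\theta_te^{2\pi\ii jt/m}\Big|^2=\sum_{|h|<m}(m-|h|)c_\theta(h)\omega(h).$$
At least $Nm$ windows lie inside a block, and each contributes $\eta^2m/4$ for each $j$. The left side is thus at least $m^2\En/4$. Since $\sum_{h=1}^m\omega(h)^2=mJ/2$, the right side is at most $mJ\En+2m\|R\|\sqrt{mJ/2}$. As $J=o(m)$, we get
\begin{equation}\label{R}
\|R\|^2\ge c\,m\En^2/J\ge c'n\sqrt m.
\end{equation}

By (\ref{X}),
$$\|X\|^2-\|U\|^2=\|R+L_\theta\|^2+2\langle U,R\rangle+2\langle U,L_\theta\rangle.$$
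In view of (\ref{R}), $\|L_\theta\|=o_p(\|R\|)$ and $\langle U,R\rangle=O_p(\sqrt n\|R\|)=o_p(\|R\|^2)$. For the last term, condition on $\theta$ and write
$$\langle U,L_\theta\rangle=\sum_{h\le m}\sum_{u,t}b_{ht}\,\epsilon_u\epsilon_{u+h}\epsilon_t,\qquad b_{ht}=\theta_{t+h}+\theta_{t-h},\qquad \|b\|^2\le4m\En.$$
A set of three distinct dates occurs at most three times in this sum. The terms with distinct dates therefore have a total second moment at most $3n\|b\|^2$. The other terms sum to
$$\sum_{1\le|t-u|\le m}b_{|t-u|,t}\,\epsilon_t^2\epsilon_u,\qquad\mbox{where}\quad \epsilon_t^2=\sigma_t^2+(1-2p_t)\epsilon_t.$$
The quadratic part of this sum has second moment at most $C\|b\|^2$. Its linear part has second moment at most $\sum_u(\sum_t|b_{|t-u|,t}|)^2\le2n\|b\|^2$. Hence $\langle U,L_\theta\rangle=O_p(\sqrt{nm\En})=o_p(n\sqrt m)$.

We conclude that $\|X\|^2-\|U\|^2=\|R\|^2(1+o_p(1))$. Together with (\ref{diff}) and (\ref{R}), this proves (\ref{gap}).

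For the last assertion of the proposition, Assumption \ref{A2} can be met whenever $V=o(\sqrt n)$. Otherwise $\Pn(V)$ contains $\Pn(q\sqrt n)$ along a subsequence, for some $q>0$, and (b) applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{power}]
Let $\gamma(j)=n^{-1}\sum_t\operatorname{Cov}(a_t,a_{t+j})$, so that $|\gamma(j)|\le\alpha_j$. Lemma \ref{filter}(c) does not use independence, and $T\gamma(h)\to0$ because $k\to\infty$. Therefore
$$E\,Fc_a(h)=B(h)+n\gamma(h)-nT\gamma(h)=n\gamma(h)+o(n).$$
The products $a_ta_{t+j}$ are indicators, so the mixing condition gives
$$\Var c_a(j)\le Cn\Big(j+\sum_{i\le n}\alpha_i\Big)=o(n^2),$$
uniformly in $1\le j\le h+k$. Thus $|Fc_a(h)|\ge cn$ with probability tending to one. Since $\hat v\le n+1$, this settles the case of fixed $m$ in (\ref{fixed}).

If $m\to\infty$, then $w_h=1$ for large $n$, and $\int|Y_a|\ge|Fc_a(h)|/\sqrt{2nm}\to\infty$ in probability. As $\psi(y)\ge2|y|-2$, we get $\Psi(a)/m\to\infty$ in probability. On the other hand, $\psi(y)\le y^2$ and (\ref{coef}) give $\Phi(s)\le Cm$. The result follows from (\ref{growing}).
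\end{proof}

\end{document}
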